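# Sharp Remainders in the Inequalities Relating the Characteristic Function and Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known inequalities between the characteristic function and the Fisher information are strict at every nonzero frequency. We bound the gap from below by an explicit function of the characteristic function, with the best possible constant. We also determine the least Fisher information compatible with finitely many harmonics of the characteristic function, together with its leading correction in the variance. The results are applied to distributed estimation with constant modulus transmissions, which is efficient only in Gaussian noise. This characterization is shown to be unstable in general. For unimodal noise at Hellinger distance $h$ from the Gaussian family, however, the loss in efficiency is at least a constant times $\exp(-1/(36h^2))$. With symmetry, the bound becomes $\exp(-1/(\sqrt{24}\,h))$. Both bounds are attained up to a constant factor.

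**Index Terms.** Fisher information, characteristic function, remainder term, asymptotic efficiency, stability, distributed estimation.

## I. Introduction

We study how far the Fisher information of a location parameter must exceed the lower bounds given by the characteristic function of the noise. Such bounds were introduced by Zhang [1]. Tepedelenlioğlu, Banavar and Spanias [2] showed that they are strict at every nonzero frequency, and concluded that a certain distributed estimator is efficient only in Gaussian noise. Both statements of [2] are qualitative, and we prove sharp quantitative versions of both.

Related bounds appear in [3], and a matrix version in [4]. The best bound in terms of one value of the characteristic function comes from the number–angle uncertainty relation on the circle [5], [6]. None of these has a term that accounts for strictness on the real line. Theorem 1 adds such a term to the inequalities of [1], [2], and Theorem 2 adds one to the optimal bound on the circle. Theorem 4 gives the least possible loss in efficiency for unimodal noise.

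## II. The Inequalities

Let the noise $\eta$ have density $p$ and characteristic function $\varphi(\omega)=E[e^{j\omega\eta}]=\varphi_R(\omega)+j\varphi_I(\omega)$. We assume only that the Fisher information is finite. That is, $\psi:=\sqrt p$ belongs to $H^1(\mathbb R)$, and
$$I=I(\eta):=4\|\psi'\|^2=E[s^2],$$
where $s:=p'/p$ is the score and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. Functions inside an expectation are evaluated at $\eta$. The density vanishes at infinity, and $2\max p\le\int|p'|\le\sqrt I$. Stein's identity $E[sg]=-E[g']$ holds for bounded Lipschitz $g$. For bounded $C^1$ functions $g$ with bounded derivative, it gives
$$E[(s-g)^2]=I+E[g^2+2g'].\tag{1}$$

Fix $\omega>0$ and put $T:=2\pi/\omega$. The vector $\mathbf u(x):=[\cos\omega x\ \ \sin\omega x]^T$ has a nonsingular covariance matrix $\mathbf C$, with entries
$$C_{11}=\tfrac12[1+\varphi_R(2\omega)]-\varphi_R^2(\omega),\qquad C_{22}=\tfrac12[1-\varphi_R(2\omega)]-\varphi_I^2(\omega),$$
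$$C_{12}=\tfrac12\varphi_I(2\omega)-\varphi_R(\omega)\varphi_I(\omega).$$
Let $\mathbf d:=E[s\mathbf u]=\omega[\varphi_I(\omega)\ \ {-\varphi_R(\omega)}]^T$ and $\mathbf b:=\mathbf C^{-1}\mathbf d$, and define
$$J(\omega):=\mathbf d^T\mathbf C^{-1}\mathbf d,\qquad \kappa:=|\mathbf b|/\omega,\qquad \beta:=-\mathbf b^TE[\mathbf u]/\omega .$$
These three numbers are explicit functions of $\omega$, $\varphi(\omega)$ and $\varphi(2\omega)$. The orthogonal projection of $s$ onto the span of $1,\cos\omega x,\sin\omega x$ in $L^2(p)$ is
$$g_\omega(x)=\mathbf b^T(\mathbf u(x)-E[\mathbf u])=\omega[\beta-\kappa\sin(\omega x-\vartheta)]$$
for some phase $\vartheta$. Hence
$$E[g_\omega]=0,\qquad E[g_\omega^2]=-E[g_\omega']=J(\omega),\qquad I-J(\omega)=E[(s-g_\omega)^2].\tag{2}$$
Projecting the score is a classical way to bound the Fisher information; see [7] and, recently, [8]. The Cauchy–Schwarz inequality gives
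$$\omega^2\varphi_I^2(\omega)\le J(\omega)C_{11},\qquad \omega^2\varphi_R^2(\omega)\le J(\omega)C_{22}.\tag{3}$$
Theorem 1 of [2] states that (3) holds strictly with $I$ in place of $J(\omega)$. (Its statement prints $\varphi_R(\omega)$ where its proof gives $\varphi_R(2\omega)$.) Any positive lower bound on $I-J(\omega)$ therefore strengthens both of its inequalities.

To state our bound, let $\mathcal I_\nu$ denote the modified Bessel function, and define
$$Q(\kappa,\beta):=\frac1\pi\int_0^\pi\cosh(\beta t)\,\mathcal I_0\!\left(2\kappa\cos\tfrac t2\right)dt,\qquad
a(\omega):=\inf_{t\ne0}\left[\frac{1-|\varphi(t)|^2}{1-|\varphi(t)|^2\cos^2(\pi t/\omega)}\right]^{1/2}.$$
By [9, (10.32.15)], $Q(\kappa,\beta)=|\mathcal I_{j\beta}(\kappa)|^2$ for $\kappa>0$. For symmetric noise, $\beta=0$ and $Q=\mathcal I_0^2(\kappa)$.

**Theorem 1.** *For every $\omega>0$ we have $a(\omega)<1$ and*
$$I(\eta)\ \ge\ J(\omega)+\frac{2\omega^2}{\pi^2}\,\frac{\cosh\pi\beta-a(\omega)}{Q(\kappa,\beta)}.\tag{4}$$
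*If $\eta$ has finite variance $\sigma^2$, then (4) implies*
$$I(\eta)\ \ge\ J(\omega)+\frac{1}{Q(\kappa,\beta)\,(\sigma^2+\pi^2/\omega^2)}.\tag{5}$$
*Neither remainder can be multiplied by a constant larger than one. This remains true if $\omega>0$ and $\kappa\ge0$ are prescribed and $p$ is required to be smooth, positive and symmetric.*

*Proof.* **Step 1: distance from the score to a periodic function.** Let $g$ be continuous and $T$-periodic, with primitive $G$. Put
$$\xi:=\frac12\int_0^Tg,\qquad R:=e^{\xi}\int_0^T\!\!\int_x^{x+T}e^{G(x)-G(z)}\,dz\,dx,\qquad A:=\int\psi(x)\psi(x+T)\,dx .$$
We claim that
$$E[(s-g)^2]\ge\frac8R(\cosh\xi-A).\tag{6}$$
The function $f:=\psi'-g\psi/2$ satisfies
$$4\|f\|^2=E[(s-g)^2],\qquad (\psi e^{-G/2})'=fe^{-G/2}.\tag{7}$$
Integrating the second identity over $[x,x+T]$ gives
$$D(x):=e^{-\xi/2}\psi(x+T)-e^{\xi/2}\psi(x)=\int_x^{x+T}k(x,z)f(z)\,dz,$$
where $k(x,z):=e^{(\xi+G(x)-G(z))/2}$. Since $k(x+T,z+T)=k(x,z)$, for every integer $n$,
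$$D^2(x+nT)\le\int_x^{x+T}k^2(x,z)\,dz\int_{x+nT}^{x+(n+1)T}f^2 .$$
Summing over $n$ and integrating over $x\in[0,T]$ yields $\|D\|^2\le R\|f\|^2$. As $\|D\|^2=2\cosh\xi-2A$, (6) follows.

**Step 2: a bound on $A$.** Write $\psi_T:=\psi(\cdot+T)$ and let $t\neq0$. Then
$$\left|\int\psi\psi_Te^{jtx}dx-A\varphi(t)\right|=\left|\int(\psi_T-A\psi)(e^{jtx}-\varphi(t))\psi\,dx\right|\le\sqrt{(1-A^2)(1-|\varphi(t)|^2)} .$$
Exchanging $\psi$ and $\psi_T$ gives the same bound with $e^{-jtT}\varphi(t)$ in place of $\varphi(t)$. By the triangle inequality,
$$A^2|\varphi(t)|^2\sin^2(\pi t/\omega)\le(1-A^2)(1-|\varphi(t)|^2).$$
Rearranging gives $A\le a(\omega)$. Since $\varphi(t)\ne0$ for small $t$, we have $a(\omega)<1$. If the variance is finite, letting $t\to0$ gives $a^2(\omega)\le\sigma^2/(\sigma^2+T^2/4)$. Therefore
$$8(1-a(\omega))\ge4(1-a^2(\omega))\ge\frac{T^2}{\sigma^2+T^2/4}.\tag{8}$$

**Step 3: the sinusoidal case.** Take $g=g_\omega$, so that $G(x)=\beta\omega x+\kappa\cos(\omega x-\vartheta)$ and $\xi=\pi\beta$. With $y=\omega x-\vartheta$ and $z=x+(\pi-t)/\omega$,
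$$\xi+G(x)-G(z)=\beta t+2\kappa\cos(t/2)\cos(y-t/2).$$
Integrating the exponential first over a period in $y$, and then over $t\in[-\pi,\pi]$, gives $R=T^2Q(\kappa,\beta)$. Now (4) follows from (2), (6) and Step 2, and (5) follows from (8).

**Step 4: optimality.** Let $q$ be smooth, positive and $T$-periodic, with $\int_0^Tq=1$. Put
$$I(q):=\int_0^T\frac{q'^2}{q},\qquad R_q:=\int_0^T\frac1q,\qquad Y(x):=\frac1{R_q}\int_0^x\frac1q .$$
Let $Z\sim\mathcal N(0,\tau^2)$ and $w(y):=P(|Z-y|\le1/2)$. Then $\sum_nw(y+n)=1$. Also, $w$ is the convolution of the density of $Z$ with a uniform density, so its Fisher information is at most $\tau^{-2}$. Define
$$p_\tau(x):=q(x)\,w(Y(x)).\tag{9}$$
Since $Y(x+T)=Y(x)+1$, we have $\sum_np_\tau(x+nT)=q(x)$. Thus $p_\tau$ is a density, and periodic functions have the same expectation under $p_\tau$ as under $q$.

Apply (1) with $g=q'/q$. Here $E[g^2+2g']=-I(q)$ and $qY'=1/R_q$, so
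$$I(p_\tau)=I(q)+\int qY'^2\,\frac{w'(Y)^2}{w(Y)}\,dx\le I(q)+\frac1{R_q\tau^2}.\tag{10}$$
Let $X$ have density $q$ on $[0,T)$, independently of $Z$, and let $N$ be the integer nearest to $Z-Y(X)$. Then $X+TN$ has density $p_\tau$ and differs from $TZ$ by at most $3T/2$. Hence the standard deviation of $p_\tau$ satisfies
$$\sigma\le T(\tau+3/2).\tag{11}$$

Now take $q\propto e^{\kappa\cos\omega x}$, so that $p_\tau$ is symmetric. The function $q'/q=-\kappa\omega\sin\omega x$ has mean zero, and integration by parts over a period gives $E[\mathbf u\,q'/q]=-E[\mathbf u']=\mathbf d$. It therefore equals $g_\omega$. Thus $p_\tau$ has the prescribed $\kappa$, with $\beta=0$, $J(\omega)=I(q)$ and $R_q=T^2\mathcal I_0^2(\kappa)$. By (10) and (11), the ratio of $I-J(\omega)$ to the remainder in (5) is at most $[(\tau+3/2)^2+1/4]/\tau^2$. This tends to one as $\tau\to\infty$. The remainder in (4) lies between these two quantities, so it is optimal as well. ∎

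The variance bound on $A$ in Step 2 is a case of Nishiyama's inequality [10]. The constant $R$ is familiar from diffusion in periodic potentials: $T^2/R_q$ is the effective diffusivity of Lifson and Jackson [11], and $|\mathcal I_{j\beta}(\kappa)|^2$ occurs in Stratonovich's analysis of phase locking [12].

The next theorem gives the optimal leading term and the optimal remainder coefficient for any number of harmonics, without symmetry. For $K=1$, its leading term is the sharp circle bound of [5], [6], and we use the ground state method of [6] to identify that term. That wrapping a density cannot increase its Fisher information is well known; see, e.g., [13].

**Theorem 2.** *Let $m_1,\dots,m_K$ be the values at $\omega,2\omega,\dots,K\omega$ of the characteristic function of some density. Among the $T$-periodic densities $q$ with $\int_0^Te^{jk\omega x}q\,dx=m_k$ for $1\le k\le K$, the information $I(q)$ has a minimum $F$, attained at a smooth positive $q_*$. Put $R_*:=\int_0^T1/q_*$. Every noise with $\varphi(k\omega)=m_k$ for $1\le k\le K$ satisfies*
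$$I(\eta)\ \ge\ F+\frac{8(1-a(\omega))}{R_*}\ \ge\ F+\frac{T^2}{R_*(\sigma^2+T^2/4)},\tag{12}$$
*where $\sigma=\infty$ is allowed. Conversely, for every $\sigma_0>3T/2$, some such noise has variance at most $\sigma_0^2$ and*
$$I(\eta)\le F+\frac{T^2}{R_*(\sigma_0-3T/2)^2}.\tag{13}$$

*Proof.* For $v\in\mathbb C^K$, put $V_v(x):=\operatorname{Re}\sum_k\bar v_ke^{jk\omega x}$ and $\langle v,m\rangle:=\operatorname{Re}\sum_k\bar v_km_k$. Let $\lambda(v)$ be the lowest eigenvalue of $-4\,d^2/dx^2-V_v$ on $T$-periodic functions, so that
$$\lambda(v)=\min_q\Big[I(q)-\int_0^TV_v\,q\Big].\tag{14}$$
This eigenvalue is simple, and its normalized eigenfunction $\Psi_v$ is smooth and positive. Moreover, $\lambda$ is differentiable, with derivative $-\int_0^TV_{v'}\Psi_v^2$ in the direction $v'$ [14, Secs. XII.2 and XIII.16].

For a unit vector $v$, the function $V_v$ attains its maximum at only finitely many points per period. Since $m$ comes from a density, $\langle v,m\rangle<\max V_v$. Hence some smooth positive $q$ has $\int_0^TV_vq>\langle v,m\rangle$, and this holds with a uniform margin in a neighborhood of $v$. By (14) and the compactness of the unit sphere, $\lambda(v)+\langle v,m\rangle\to-\infty$ as $|v|\to\infty$.

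Let $v$ maximize $\lambda(v)+\langle v,m\rangle$. Stationarity says that $q_*:=\Psi_v^2$ has the moments $m_1,\dots,m_K$. By (14), it minimizes $I(q)$ among densities with these moments, and $F=\lambda(v)+\langle v,m\rangle$.

The function $g:=q_*'/q_*$ satisfies $g^2+2g'=4\Psi_v''/\Psi_v=-V_v-\lambda(v)$. So (1) gives $E[(s-g)^2]=I-F$ for every noise with the prescribed values. Applying (6) with $\xi=0$ and $R=R_*$, followed by Step 2 above, proves (12). For (13), use (9)–(11) with $q=q_*$ and $\tau=\sigma_0/T-3/2$. ∎

Thus the least Fisher information, given $m_1,\dots,m_K$ and a variance of at most $\sigma_0^2$, is $F+T^2/(R_*\sigma_0^2)+O(\sigma_0^{-3})$ as $\sigma_0\to\infty$. For $K\ge2$, (2) and (13) also show that $F\ge J(\omega)$.

## III. Application to Distributed Estimation

We use the network model of [2]. Sensor $l$ observes $x_l=\theta+\eta_l$, where $\theta\in[0,\theta_R]$ and the $\eta_l$ are independent copies of $\eta$. The fusion center receives
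$$y_L=\sqrt\rho\sum_{l=1}^Le^{j\omega x_l}+\nu,$$
where $\nu$ is Gaussian channel noise.

### A. The Estimator

Let $\mathbf z_L$ collect the real and imaginary parts of $y_L/L$. Denote its mean by $\bar{\mathbf z}(\theta)$, and the asymptotic covariance of $\sqrt L\,\mathbf z_L$ by $\boldsymbol\Sigma(\theta)$. The estimator of [2] minimizes $[\mathbf z_L-\bar{\mathbf z}(\theta)]^T\boldsymbol\Sigma^{-1}(\theta)[\mathbf z_L-\bar{\mathbf z}(\theta)]$. Its asymptotic variance is $[\bar{\mathbf z}'^T\boldsymbol\Sigma^{-1}\bar{\mathbf z}']^{-1}$ [2, eq. (12)].

If $\mathbf O$ is the rotation by $\omega\theta$, then $\boldsymbol\Sigma=\rho\,\mathbf{OCO}^T$ and $\bar{\mathbf z}'=-\sqrt\rho\,\mathbf{Od}$. Therefore
$$\mathrm{AsV}(\omega)=1/J(\omega).$$
We retain the entry $C_{12}$, which is omitted in [2] and vanishes for noise symmetric about zero. Theorems 1 and 2 now give explicit lower bounds on the information lost at each frequency.

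### B. Asymptotic Efficiency

Define the relative efficiency and the Hellinger distance to the Gaussian family by
$$\mathcal E(\eta):=\sup_{\omega>0}\frac{J(\omega)}{I(\eta)},\qquad h=h(\eta):=\inf_{\phi\text{ Gaussian}}\|\sqrt p-\sqrt\phi\|\in[0,\sqrt2].$$
Both are invariant under invertible affine maps of $\eta$. In [2] the frequency is restricted to $(0,2\pi/\theta_R]$. Our results also hold under that restriction, since it can only lower $\mathcal E$ and our examples can be taken to use admissible frequencies. With a continuum of frequencies, full efficiency is available for general noise [15].

The first assertion below is Theorem 2 of [2]. We include a proof that covers skewed and heavy-tailed noise and all $\omega>0$.

**Theorem 3.** *We have $\mathcal E(\eta)=1$ if and only if $\eta$ is Gaussian. Nevertheless, there are smooth, positive, symmetric densities along which $\mathcal E\to1$ and $h\to\sqrt2$.*

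*Proof.* For Gaussian noise, $J(\omega)=\omega^2/\sinh(\sigma^2\omega^2)\to I$ as $\omega\to0$.

Conversely, suppose $J(\omega_n)\to I$. The function $J$ is continuous and, by Theorem 1, less than $I$. It tends to zero as $\omega\to\infty$, by the Riemann–Lebesgue lemma applied to $p$ and $p'$. Hence $\omega_n\to0$.

Expand $g_{\omega_n}$ in the basis $1$, $\sin(\omega_nx)/\omega_n$, $(1-\cos\omega_nx)/\omega_n^2$, which converges locally uniformly to $1,x,x^2/2$. Since $g_{\omega_n}\to s$ in $L^2(p)$, the coefficients are bounded, as one sees on a compact interval where $p>0$. Passing to a subsequence, we obtain $p'=Pp$ almost everywhere, for a polynomial $P$ of degree at most two. The only densities solving such an equation are Gaussian.

For the second assertion, fix $\omega$ and use (9) with $q\propto e^{\kappa\cos\omega x}$, $\kappa>0$. As $\tau\to\infty$, we have $\mathcal E\to1$ by (10), and $\max p_\tau\to0$. If a Gaussian density $\phi$ has variance at most one, then $\int\sqrt{p_\tau\phi}\le(8\pi)^{1/4}\sqrt{\max p_\tau}$. Otherwise $\sum_n\phi(x+nT)\le1/T+1$, and the Cauchy–Schwarz inequality gives
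$$\int\sqrt{p_\tau\phi}\le\sqrt{1/T+1}\int_0^T\sqrt q .$$
The right side tends to zero as $\kappa\to\infty$. Taking $\kappa$ large and then $\tau$ large makes $h$ arbitrarily close to $\sqrt2$. ∎

### C. Quantifying Relative Efficiency

The examples in Theorem 3 have many modes. For unimodal noise, the least possible loss can be determined up to a constant factor. Below, $c$, $C$ and the constants in $O(\cdot)$ are absolute and positive, and may change from line to line.

**Theorem 4.** *If $p$ is unimodal and not Gaussian, then*
$$1-\mathcal E(\eta)\ \ge\ c\,\exp\left(-\frac1{36\,h^2}\right).\tag{15}$$
*If $p$ is also symmetric, then*
$$1-\mathcal E(\eta)\ \ge\ c\,\exp\left(-\frac1{\sqrt{24}\,h}\right).\tag{16}$$
*In each of the two classes, there are positive $C^1$ densities with $h\to0$ that satisfy the reverse inequality with $C$ in place of $c$.*

*Proof.* Fix $\omega$, and write $g=g_\omega$, $J=J(\omega)$, $\Delta=I-J$ and $\epsilon=\Delta/I>0$. It suffices to prove (15) and (16) with $\epsilon$ on the left. Both are trivial unless $\epsilon$ is below a small absolute constant, which we assume. In particular, $I\le2J$ and $\Delta\le2\epsilon J$.

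**Step 1: normalization.** The sinusoid $g$ is nonconstant and $E[g]=0$, so it has two simple zeros in each period. After an affine change of $\eta$ and the corresponding change of $\omega$, we may assume that $g(0)=0$, $g'(0)=-1$ and $\gamma:=g''(0)\ge0$. Then
$$g(x)=-\frac{\sin\omega x}{\omega}+\gamma\,\frac{1-\cos\omega x}{\omega^2},\qquad G(x):=\int_0^xg,\tag{17}$$
and
$$g''=\gamma-\omega^2g,\qquad g'^2=1+2\gamma g-\omega^2g^2.\tag{18}$$
If $p$ is symmetric, then $g$ is odd about the center of symmetry. Its average over a period is then zero, so $\gamma=0$.

Let $\alpha\in(0,\pi/2]$ satisfy $\cot\alpha=\gamma/\omega$. The first positive zero of $g$ is $x_1=2\alpha/\omega\le T/2$. Consecutive zeros are therefore at least $x_1\ge2\sin(\alpha)/\omega=2/\sqrt{\omega^2+\gamma^2}$ apart. Direct integration and the bound $\arctan t\ge t-t^3/3$ give
$$B:=-G(x_1)=\frac2{\omega^2}(1-\alpha\cot\alpha)\le\min\left\{\frac2{\omega^2},\frac2{3\gamma^2}\right\}.\tag{19}$$
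Between successive zeros of $g$, the function $G$ alternately falls by $B$ and rises by at least $B$. Consequently,
$$G(y)\ge G(x)-B\quad\text{whenever } y\ge x.\tag{20}$$

By (2) and (18), $J^2\le E[g'^2]=1-\omega^2J$. Since $g'$ lies in the space onto which $s$ was projected, $\gamma=E[g'']=-E[sg']=-E[gg']$. These relations give
$$J\le1,\qquad\omega^2J\le1,\qquad\gamma^2\le J.\tag{21}$$

**Step 2: the loss is at least $ce^{-B}$.** Put $t:=\sqrt J/16$. By (18) and (21), $|g'|\ge1/2$ wherever $|g|<t$. The set $\{|g|<t\}$ therefore has measure at most $8t$ per period. Also,
$$\sum_np(x+nT)\le\frac1T+\int|p'|\le\frac{\omega}{2\pi}+\sqrt{2J}.$$
With (21), this gives $P(|g|<t)\le4/5$, and so $E|g|\ge\sqrt J/80$. Let $x_*$ be a mode and $M:=p(x_*)$. Unimodality gives $2M=E|s|\ge E|g|-\sqrt\Delta$. For small $\epsilon$, therefore,
$$M\ge\sqrt J/200.\tag{22}$$
Integrating $(pe^{-G})'=(s-g)pe^{-G}$ over $[x_*,\infty)$ and using (20) yields $M\le e^B\sqrt\Delta$. Together with (22), this shows that $e^B\ge2$ for small $\epsilon$.

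Let $y$ be the first local minimum of $G$ with $y\ge x_*$, and let $y'$ be the next local maximum. Put $U:=\psi e^{-G/2}$ and $S:=\int_{x_*}^{y'}|U'|$. Since $\psi(y')\le\psi(y)$ and $G(y')\ge G(y)+B$, we have $U(y')\le U(y)/\sqrt2$. Hence $(1-1/\sqrt2)U(y)\le S$, and $U(x_*)\le U(y)+S\le5S$.

The interval $[x_*,y']$ consists of at most three intervals on which $G$ is monotone. Split each according to whether $|g|<t$. Where $|g|\ge t$, use $e^{-G}\le|(e^{-G})'|/t$. By (20),
$$\int_{x_*}^{y'}e^{-G}\le3(8t+1/t)\,e^{B-G(x_*)}\le Ce^{B-G(x_*)}/\sqrt J .$$
By (7), $S^2\le(\Delta/4)\int_{x_*}^{y'}e^{-G}$. Thus
$$M=U^2(x_*)e^{G(x_*)}\le Ce^B\Delta/\sqrt J\le Ce^B\epsilon\sqrt J .$$
Comparison with (22) gives $\epsilon\ge c_0e^{-B}$ for an absolute constant $c_0\in(0,1/2]$.

Define
$$\Lambda:=\log(c_0/\epsilon),\qquad\delta:=\sqrt{3/\Lambda},\qquad\ell:=\delta^{-1/5}.$$
Then $B\ge\Lambda$, and (19) and (21) give
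$$\omega^2\le\frac2\Lambda,\qquad\gamma^2\le\frac2{3\Lambda},\qquad\omega^2+\gamma^2\le\delta^2,\qquad\Delta\le e^{-3/\delta^2}.\tag{23}$$

**Step 3: localization.** We show that, after translating $\eta$ by a multiple of $T$, there is a constant $c_1\ge0$ with
$$\big\|\psi-c_1e^{G/2}\mathbf 1_{[-\ell,\ell]}\big\|=O(\delta^4).\tag{24}$$

Put $W:=g^2+2g'$. By (18), $|g'|\le1+\gamma|g|$. For small $\delta$, it follows that $W\ge-3$ everywhere, and $W\ge1$ where $|g|\ge4$. Again by (18), $|g'|\ge4/5$ where $|g|\le4$. Hence $W\ge1$ outside the intervals $[z-5,z+5]$ centered at the zeros $z$ of $g$. These zeros are at least $2/\delta$ apart.

Let $z_0$ be a zero nearest to $x_*$. For any zero $z>z_0$, we have $x_*\le z-1/\delta$. Monotonicity of $p$ then gives
$$P(|\eta-z|\le5)\le20\delta\,P(z-1/\delta\le\eta\le z-5).$$
The mirror image holds for $z<z_0$. The intervals on the right are disjoint and lie in $\{|x-z_0|\ge1/\delta\}$.

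Let $0\le\chi\le1$ equal one on $\{|x-z_0|\ge1/\delta\}$, and suppose that on $[z_0-5,z_0+5]$ either $\chi\equiv0$ or $W\ge1$. Summing over $z\ne z_0$ gives
$$E[\chi W]\ge(1-80\delta)E[\chi]\ge\tfrac12E[\chi].\tag{25}$$
If $g'(z_0)=1$, then $g'\ge1/2$, and hence $W\ge1$, on $[z_0-5,z_0+5]$. Taking $\chi\equiv1$ in (25) would then contradict $E[W]=-J<0$. So $z_0$ is a multiple of $T$, and we translate it to zero. This leaves $g$ unchanged.

Now take $\chi=0$ for $|x|\le\ell-1$ and $\chi=1$ for $|x|\ge\ell$, linear in between. Stein's identity gives
$$\Delta\ge E[\chi(s-g)^2]=E[\chi s^2]+E[\chi W]+2E[\chi'g].$$
Since $|g|\le2\ell$ on $[-\ell,\ell]$, (25) implies
$$P(|\eta|>\ell)\le2\Delta+8\ell\,P(\ell-1\le|\eta|\le\ell).\tag{26}$$

On $[-\ell,\ell]$ we have $G''=-1+O(\delta\ell)\le-1/2$, and so $G\le-x^2/4$. On an interval where $G''\le-1/2$, the Brascamp–Lieb inequality [16] states that
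$$\min_{c_1}\int(U-c_1)^2e^G\le2\int U'^2e^G .$$
With (7), this gives $\int_{-\ell}^\ell(\psi-c_1e^{G/2})^2\le\Delta/2$. The minimizer $c_1$ is nonnegative, and it is $O(1)$ because $\|\psi\|=1$. It follows that
$$P(\ell-1\le|\eta|\le\ell)\le\Delta+Ce^{-(\ell-1)^2/4}.$$
By (23) and (26), all these errors are smaller than any fixed power of $\delta$. This proves (24).

**Step 4: distance to the Gaussian family.** We show that (24), with $0\le\gamma,\omega\le\delta$, implies
$$h^2=\frac{\gamma^2}{24}+O(\delta^4),\qquad\text{and}\qquad h=\frac{\omega^2}{\sqrt{96}}+O(\delta^4)\ \text{ if }\gamma=0.\tag{27}$$
We allow $\omega=0$, for which (17) is read as $g=-x+\gamma x^2/2$.

Let $\phi$ be the standard Gaussian density and $H_k$ the monic Hermite polynomials. The functions $e_k:=H_k\sqrt{\phi/k!}$ are orthonormal. The function $G+x^2/2$ is uniformly small on $[-\ell,\ell]$. Its odd part is $\gamma x^3/6+O(\delta^3|x|^5)$, and its even part is $\omega^2x^4/24+O(\delta^4x^6)$. Expand the exponential in (24), determine $c_1$ from $\|\psi\|=1$, and use $x^3=H_3+3H_1$. With errors measured in $L^2(\mathbb R)$,
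$$\psi_{\rm odd}=\frac\gamma4e_1+\frac\gamma{\sqrt{24}}e_3+O(\delta^3),\qquad\psi_{\rm even}=e_0+O(\delta^2).$$

The square root of the $\mathcal N(\mu,(1+r)^2)$ density is a smooth $L^2$-valued function of $(\mu,r)$. Near $(0,0)$, its odd and even parts are
$$\frac\mu2e_1+O(|\mu r|+|\mu|^3)\qquad\text{and}\qquad e_0+\frac r{\sqrt2}e_2+O(\mu^2+r^2).$$
Choosing $\mu=\gamma/2$ and $r=0$ gives $h^2\le\gamma^2/24+O(\delta^4)$.

Any Gaussian that does at least as well is within $O(\delta)$ of $e_0$, and so has $\mu,r=O(\delta)$. The $e_3$ and $e_2$ coefficients of its difference from $\psi$ are $\gamma/\sqrt{24}+O(\delta|r|+\delta^3)$ and $-r/\sqrt2+O(\delta^2)$. Their squares sum to at least
$$\gamma^2/24+r^2/2-C\delta^2|r|-C\delta^4\ \ge\ \gamma^2/24-O(\delta^4).$$
This proves the first part of (27).

If $\gamma=0$, the same expansion with $x^4-3=H_4+6H_2$ gives
$$\psi=e_0+\frac{\omega^2}{4\sqrt2}e_2+\frac{\omega^2}{\sqrt{96}}e_4+O(\delta^4).$$
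The choice $\mu=0$, $r=\omega^2/4$ gives the required upper bound on $h$. Any Gaussian that does at least as well has $\mu,r=O(\delta^2)$, so its $e_4$ coefficient is $O(\delta^4)$. This proves the second part.

**Step 5: the lower bounds.** By (23) and (27),
$$h^2\le\frac{1+C/\Lambda}{36\Lambda},\qquad\text{and}\qquad h\le\frac{1+C/\Lambda}{\sqrt{24}\,\Lambda}\ \text{ in the symmetric case}.$$
Hence $\Lambda\le1/(36h^2)+C$ in general, and $\Lambda\le1/(\sqrt{24}\,h)+C$ in the symmetric case. Since $\epsilon=c_0e^{-\Lambda}$, these are (15) and (16).

**Step 6: sharpness.** Let $\delta\to0$, and take $g$ and $G$ from (17) with the following parameters.

- For (15), take $\omega=0$ and $\gamma=\delta$, so that $x_1=2/\delta$ and $B=2/(3\delta^2)$. Let $\Omega:=(-\infty,x_1]$.
- For (16), take $\omega=\delta$ and $\gamma=0$, so that $x_1=\pi/\delta$ and $B=2/\delta^2$. Let $\Omega:=[-x_1,x_1]$.

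In both cases, let $p$ be proportional to $e^{G}$ on $\Omega$, and to $e^{-B-y^2/2}$ at distance $y$ from $\Omega$. This density is positive, $C^1$ and unimodal, and in the second case it is symmetric.

On $\Omega$ we have $G\le-x^2/6$, while $G\ge-1$ on $[-1,1]$. The normalizing constant therefore lies between two absolute constants, $I\ge4(\max p)^2\ge c$, and (24) holds with $\ell=\delta^{-1/5}$. By (27), the quantities $1/(36h^2)$ in the first case and $1/(\sqrt{24}\,h)$ in the second both equal $B+O(1)$.

Finally, $s=g$ on $\Omega$, and $|s-g|\le2y+y^2$ off $\Omega$. Hence $E[(s-g)^2]\le Ce^{-B}$. In the second case, $g$ lies in the span of $1,\cos\omega x,\sin\omega x$. In the first, dominated convergence shows that it is the $L^2(p)$ limit of the functions (17) as $\omega\to0$. In either case, (2) gives $1-\mathcal E\le Ce^{-B}$. ∎

The factor $e^{-B}$ plays the role of the Arrhenius factor for escape over a potential barrier [12]. The two rates differ because the projected score can absorb skewness at first order in $\gamma$. For symmetric noise, the first departure from the Gaussian is of order $\omega^2$.

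## IV. Numerical Results

Table I compares $J(\omega)$ with the right side of (4) for unit-variance noise, with $a(\omega)$ replaced by its upper bound $\omega/\sqrt{\omega^2+\pi^2}$. By (3), $J(\omega)$ is at least as large as either lower bound on $I$ from [2]. For both distributions, $J(\omega)=\omega^2\varphi^2(\omega)/C_{22}$, $\kappa=\varphi(\omega)/C_{22}$ and $\beta=0$.

**Table I.** Lower bounds on the Fisher information.

| Noise | Bound | $\omega=1$ | $\omega=2$ | $\omega=3$ | $\omega=5$ |
|---|---|---|---|---|---|
| Gaussian, $I=1$ | $J(\omega)$ | 0.851 | 0.147 | 0.002 | 0.000 |
| | Theorem 1 | 0.909 | 0.508 | 0.566 | 0.776 |
| Laplace, $I=2$ | $J(\omega)$ | 1.333 | 1.000 | 0.628 | 0.280 |
| | Theorem 1 | 1.361 | 1.286 | 1.153 | 1.047 |

As $\omega\to\infty$, we have $J(\omega)\to0$ and $Q\to1$. The earlier bounds then become trivial, whereas (5) tends to the Cramér–Rao inequality $I\ge1/\sigma^2$.

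## V. Conclusions

The strict inequalities of [2] were strengthened by an explicit remainder, whose constant is optimal already for symmetric noise. For any prescribed harmonics of the characteristic function, both the least Fisher information and its leading correction in the variance were identified.

In distributed estimation, near efficiency does not force the noise to be nearly Gaussian unless its shape is restricted. For unimodal noise, a loss $\epsilon$ forces $h\le(1+o(1))/(6\sqrt{\log(1/\epsilon)})$ as $\epsilon\to0$. With symmetry, it forces $h\le(1+o(1))/(\sqrt{24}\log(1/\epsilon))$. Both rates and both constants are optimal. The best prefactors $c$ in (15) and (16) were not determined.
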